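# When Is the Delayed Update a Variance Reduction Method?

Claude

*Autonomous unpublished manuscript*

## 1 INTUITIONS

### 1.1 CONNECTION TO VARIANCE REDUCTION

With a constant stepsize, SGD on a strongly convex finite sum generally stalls at a positive error, its *noise floor*. SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014) remove this floor. The source note [S] studies two rules for training on $J$ workers over a slow network. The *temporally sparse update* averages the models every $d$ steps. The *delayed update* (see also Zhu et al., 2021) is

$$w_{n+1,j}=w_{n,j}-\gamma\,(g_{n,j}-g_{n-\tau,j}+\bar g_{n-\tau}),\tag{1}$$

where a bar denotes the mean over workers. The note proves the same bound for both rules and remarks that (1) resembles SVRG. In SVRG, however, the two local gradients come from the same sample. To our knowledge, this point is examined neither in [S] nor in later work on overlapped communication (Zhou & Pu, 2026; Maziane et al., 2026). We ask: **if the data order can be chosen freely, how much variance can the delayed update remove?**

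The answer is arithmetic. Let each worker hold $K$ mini-batches, and put

$$r(m)=\operatorname{dist}(m,K\mathbb Z).$$

Let $\sigma^2$ be the sampling variance, $\zeta^2$ the heterogeneity, $L$ the smoothness and $\kappa$ the condition number. For $\gamma\le 1/(8L(\tau+1))$, the best worst-case floor of (1) over all sampling strategies is, up to absolute constants,

$$\kappa\gamma^2\Big[\tau^2\zeta^2+r(\tau)\,\sigma^2+\frac{\sigma^2}{J}\min\Big\{K,\frac1{\gamma L}\Big\}\Big].$$

Thus the sampling cost of a delay is its distance to a whole number of epochs. When $\zeta=0$, lengthening the delay from half an epoch to one epoch, at a stepsize admissible for both, *lowers* the floor by a factor of order $J$. For the sparse update with $d=\tau+1$, the term $r(\tau)$ becomes $\min\{\tau,K\}$, and there is no such effect. The reason is that the unaveraged gradients of (1) fill a sliding window of fixed length, which can contain complete epochs at all times. The window of the sparse update passes through every length from $0$ to $\tau$.

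When the workers share their data, we find the floor as well. It vanishes exactly when **$K$ divides both $\tau$ and $J$**. In that case (1) converges linearly to the minimizer, and at rate $O(1/N)$ on non-convex problems. With a cyclic order, the largest safe stepsize at long delays has order $1/(L\sqrt{K\tau})$. With a back-and-forth order, the stepsize on quadratics need not depend on the delay.

### 1.2 CONNECTION TO SHUFFLING

The closest work is Yun et al. (2022). For the sparse update with random reshuffling and many epochs, they obtain an error of order $(K\sigma^2/J+d\sigma^2+d^2\zeta^2)/N^2$. Their upper and lower bounds agree up to logarithms and powers of $\kappa$, so linear speedup requires $d=O(K/J)$. They also introduce the shifted common permutation that we use for shared data.

We show that no sampling strategy lifts this restriction on the floor of the sparse update, whereas the delayed update escapes it at $\tau=K,2K,\dots$. Our lower bounds are tight in $\kappa$ and cover adaptive strategies that need not use permutations. Single-machine lower bounds for arbitrary permutations appear in Rajput et al. (2022) and Cha et al. (2023). Reversing alternate epochs is the FlipFlop idea of Rajput et al. (2022), used here for stability.

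These results concern the two update rules, not the oracle complexity of finite sums. The gain also requires similar workers: it is hidden by the heterogeneity term once $\zeta^2\ge\sigma^2/K$.

## 2 THEORETICAL JUSTIFICATION

The upper bounds compare the iterates with sums of gradients frozen at the optimum, as in Mishchenko et al. (2020). The lower bound turns fluctuations into bias through a jump in curvature, an idea used by Glasgow et al. (2022) and Yun et al. (2022). For $J,K\ge2$, the objective on a Euclidean space is

$$f=\frac1J\sum_{j=1}^Jf_j,\qquad f_j=\frac1K\sum_{i\in\mathbb Z_K}f_{j,i}.$$

We call the general case *private data*. The data are *shared* if $f_{j,i}=\phi_i$ for every $j$.

**Assumption 1** (Regularity)**.** *Every $f_{j,i}$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu\ge2$.*

**Assumption 2** (Variances at the minimizer $w^*$)**.** *We have*

$$\frac1J\sum_j|\nabla f_j(w^*)|^2\le\zeta^2,\qquad \frac1{JK}\sum_{j,i}|\nabla f_{j,i}(w^*)-\nabla f_j(w^*)|^2\le\sigma^2,$$

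*with $\zeta=0$ for shared data.*

All workers start at $w_0$. At step $n\ge0$, worker $j$ selects an index $i(n,j)$ and computes $g_{n,j}=\nabla f_{j,i(n,j)}(w_{n,j})$. Gradients with negative time index are zero. Both rules take the form

$$w_{n,j}=\bar w_{s(n)}-\gamma\sum_{k=s(n)}^{n-1}g_{k,j},\qquad \bar w_{n+1}=\bar w_n-\gamma\bar g_n.\tag{2}$$

The delayed update has $s(n)=\max\{n-\tau,0\}$, where $\tau=t-1$ in the notation of [S]. The sparse update has $s(n)=d\lfloor n/d\rfloor$, and we set $\tau=d-1$.

A *sampling strategy* is any rule for selecting the indices. It may be random, coordinate the workers, and inspect the functions and iterates. The optimal floor is

$$\mathcal F=\inf_{\text{strategies}}\ \sup_{\text{problems},\,w_0}\ \limsup_{N\to\infty}\mathbb E|\bar w_N-w^*|^2,$$

where the problems satisfy Assumptions 1 and 2 in any finite dimension. We will show that $\mathcal F$ has the order of

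$$\Sigma=\kappa\gamma^2\big[\tau^2\zeta^2+(A+B)\sigma^2\big],$$

where

$$A=\begin{cases}r(\tau)&\text{delayed},\\ \min\{\tau,K\}&\text{sparse},\end{cases}\qquad 
B=\begin{cases}J^{-1}\min\{K,\,1/(\gamma L)\}&\text{private},\\ J^{-2}\min\{K,\,r(J)/(\gamma L)\}&\text{shared}.\end{cases}$$

For tuples indexed by workers, we use the norm $\|x\|^2=\frac1J\sum_j|x_j|^2$ and its inner product. A single vector is identified with a constant tuple. Let $Px=\bar x$ and $Q=I-P$. Set

$$x_{n,j}=w_{n,j}-w^*,\qquad \xi_{n,j}=\nabla f_{j,i(n,j)}(w^*),\qquad h_n=g_n-\xi_n .$$

Strong convexity and cocoercivity give

$$\langle h_n,x_n\rangle\ge\max\{\mu\|x_n\|^2,\ \|h_n\|^2/L\}.\tag{3}$$

### 2.1 PROOF OF THE UPPER BOUND ON THE NOISE FLOOR

**Sampling Orders**

1. **Cyclic, private data.** Draw independent uniform permutations $\pi_j$ of $\mathbb Z_K$ once. Set $i(n,j)=\pi_j(n)$.
2. **Cyclic, shared data.** Draw one uniform permutation $\pi$ once. Set $i(n,j)=\pi(n+o_j)$, where $o_j=\lfloor jK/J\rfloor$.
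3. **Fresh.** Use the same formulas, but redraw the permutations independently at every step.

Call a multiset in $\mathbb Z_K$ *even* if its $K$ multiplicities differ by at most one.

**Lemma 2.1.**

*(a) Let the vectors $(b_i)_{i\in\mathbb Z_K}$ have mean zero and mean square $v$. If $I$ is an even multiset of size $m$ and $\pi$ is uniform, then $\mathbb E|\sum_{i\in I}b_{\pi(i)}|^2\le r(m)v$.*

*(b) Let $c_i=e_i-\mathbf 1/K\in\mathbb R^K$. Every sum of $m$ of these vectors, with repetitions allowed, has squared norm at least $r(m)/2$.*

*(c) For every $n$, the multiset $\{k+o_j:0\le k<n,\ 1\le j\le J\}$ is even.*

*Proof.* Put $l=m\bmod K$.

(a) Complete copies of $\mathbb Z_K$ contribute zero, leaving a uniform subset of size $l$. Two distinct random elements have expected inner product $-v/(K-1)$. The expectation is therefore $l(K-l)v/(K-1)\le r(m)v$.

(b) With multiplicities $n_i$, the squared norm is $\sum_in_i^2-m^2/K$. It is smallest for an even multiset, where it equals $l(K-l)/K\ge r(m)/2$.

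(c) Extend $o_j$ to all integers $j$, so that $o_{j+J}=o_j+K$. The multiplicity of $i$ is the number of integers $j$ with $i-n+1\le jK/J<i+1$. This is $\lfloor nJ/K\rfloor$ or $\lceil nJ/K\rceil$. □

In the rest of this subsection, assume $\gamma\le1/(8L(\tau+1))$, and put

$$\rho=1-\gamma\mu/2,\qquad R=2|w_0-w^*|^2+3\gamma^2\tau^2(\zeta^2+\sigma^2).$$

**Lemma 2.2.** *Let $\chi_n=0$ for a cyclic order and $\chi_n=\bar\xi_n$ for a fresh order. Suppose that*

$$\mathbb E\Big\|\sum_{k=s(n)}^{n-1}\xi_k\Big\|^2\le V_1\quad(n\ge\tau),\qquad \mathbb E\Big|\sum_{k<n}(\bar\xi_k-\chi_k)\Big|^2\le V_2,\qquad \mathbb E|\chi_n|^2\le V_3,$$

*the last two for all $n$. Then*

$$\mathbb E|\bar w_N-w^*|^2\le\rho^NR+\kappa\gamma^2\Big(24V_1+14V_2+\frac{8V_3}{\gamma L}\Big).$$

*Proof.* Define

$$z_n=-\gamma\sum_{k<n}(\bar\xi_k-\chi_k),\qquad u_n=\bar x_n-z_n,\qquad \varepsilon_n=x_n-u_n.$$

Then $u_{n+1}=u_n-\gamma(\bar h_n+\chi_n)$ and $\mathbb E\langle u_n,\chi_n\rangle=0$. By (3) and Young's inequality,

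$$\begin{aligned}
2\langle\bar h_n,u_n\rangle&=2\langle h_n,x_n\rangle-2\langle h_n,\varepsilon_n\rangle\\
&\ge\mu\|x_n\|^2+\frac{\|h_n\|^2}{2L}-2L\|\varepsilon_n\|^2\\
&\ge\frac\mu2|u_n|^2+\frac{\|h_n\|^2}{2L}-3L\|\varepsilon_n\|^2 .
\end{aligned}$$

Since $2\gamma^2\le\gamma/(4L)$, it follows that

$$\mathbb E|u_{n+1}|^2\le\mathbb E\Big[\rho|u_n|^2-\frac{\gamma}{4L}\|h_n\|^2+3\gamma L\|\varepsilon_n\|^2\Big]+2\gamma^2V_3.\tag{4}$$

Write $v_n=\sum_{k=s(n)}^{n-1}\xi_k$. From (2),

$$\|\varepsilon_n\|^2=|z_n|^2+\|Qx_n\|^2\le|z_n|^2+2\gamma^2\|v_n\|^2+2\gamma^2\tau\sum_{k=s(n)}^{n-1}\|h_k\|^2.$$

Insert this into (4) and sum with weights $\rho^{N-1-n}$. As $\rho^{-\tau}\le2$, the coefficient of $\rho^{N-1-k}\mathbb E\|h_k\|^2$ is at most $12\gamma^3L\tau^2-\gamma/(4L)\le0$. Hence

$$\mathbb E|u_N|^2\le\rho^N|u_0|^2+\sum_{n<N}\rho^{N-1-n}\big(6\gamma^3L\,\mathbb E\|v_n\|^2+3\gamma^3LV_2+2\gamma^2V_3\big).$$

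Each index $i(n,j)$ is uniformly distributed, so $\mathbb E\|v_n\|^2\le\tau^2(\zeta^2+\sigma^2)$. The terms $v_n$ with $n<\tau$ therefore contribute at most $\frac32\rho^N\gamma^2\tau^2(\zeta^2+\sigma^2)$. Conclude using $\sum_{n\ge0}\rho^n=2/(\gamma\mu)$ and $|\bar x_N|^2\le2|u_N|^2+2|z_N|^2$. □

**Theorem 2.3.** *Let $B_0=K/J$ for private data. For shared data, let $B_0=K/J^2$ if $K\nmid J$, and $B_0=0$ otherwise. With the cyclic order, both updates satisfy*

$$\mathbb E|\bar w_N-w^*|^2\le\rho^NR+24\kappa\gamma^2\big[\tau^2\zeta^2+(A+B_0)\sigma^2\big].$$

*Moreover, $\mathcal F\le24\Sigma$.*

*Proof.* Any $m$ consecutive integers form an even multiset modulo $K$. Apply Lemma 2.1(a) to each worker's centered gradients. A window of length $m$ then has expected squared norm at most $m^2\zeta^2+r(m)\sigma^2$. For $n\ge\tau$, the delayed update has $m=\tau$ and the sparse update has $m\le\tau$. So we may take $V_1=\tau^2\zeta^2+A\sigma^2$.

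For private data, independence across workers gives $\mathbb E|\sum_{k<n}\bar\xi_k|^2\le r(n)\sigma^2/J$. For shared data, parts (a) and (c) give the bound $r(nJ)\sigma^2/J^2$. Thus $V_2=B_0\sigma^2$ and $V_3=0$ are admissible, which proves the first claim.

The second claim follows if $B_0=B$. Otherwise $K>1/(\gamma L)>8\tau$, so $A=\tau$ for both updates. Use the fresh order, for which $V_1=\tau^2\zeta^2+\tau\sigma^2$ and $V_2=0$. We may take $V_3=\sigma^2/J$ for private data and $V_3=r(J)\sigma^2/J^2$ for shared data. In both cases $V_3/(\gamma L)=B\sigma^2$. □

**Corollary 2.3.1.** *Take $\gamma=6\ln N/(\mu N)$, with $N$ large enough that $\gamma\le1/(8L(\tau+1))$. The delayed update with the cyclic order satisfies*

$$\mathbb E|\bar w_N-w^*|^2\le\frac R{N^3}+O\Big(\frac{L\ln^2N}{\mu^3N^2}\Big[\tau^2\zeta^2+r(\tau)\sigma^2+\frac{K\sigma^2}J\Big]\Big).$$

If $\zeta=0$, linear speedup thus holds at every delay within $K/J$ steps of a whole number of epochs.

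### 2.2 PROOF OF THE LOWER BOUND FOR ALL SAMPLING STRATEGIES

Write $w=(a,y)$, with $a$ a vector and $y$ a scalar, and let $\mathcal C=\{y\ge\sqrt\kappa\,|a|\}$. Consider

$$f_{j,i}(w)=\frac\mu2|w|^2+\frac L4\operatorname{dist}(w,\mathcal C)^2+\langle b_{j,i},a\rangle.\tag{5}$$

For shared data, take $b_{j,i}=\sigma c_i\in\mathbb R^K$. For private data, take

$$b_{j,i}=(\zeta\nu_j,\ \sigma e_j\otimes c_i)\in\mathbb R^2\times\mathbb R^{JK},$$

where $\nu_1,\dots,\nu_J$ are unit vectors with sum zero. Both assumptions hold, with $w^*=0$ and $\xi_{n,j}=(b_{j,i(n,j)},0)$.

For a random scalar array $X$, put

$$\operatorname{Av}X=\limsup_{N\to\infty}\frac1{NJ}\sum_{n<N}\sum_j\mathbb EX_{n,j}.$$

This functional is monotone and subadditive. Let $h^a$ denote the $a$-part of $h$.

**Lemma 2.4.** *Run either update on (5) with any strategy. If $Y^2=\limsup_N\mathbb E|\bar w_N|^2$ is finite, then*

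$$\operatorname{Av}|a|\le\frac{4Y}{\sqrt\kappa},\qquad \operatorname{Av}|h^a|\le\frac{3LY}{\sqrt\kappa}.$$

*Proof.* Let $(p,-q)$ be the projection of $w$ onto the polar cone of $\mathcal C$. Then $|p|\le\sqrt\kappa\,q$, and

$$h=\Big(\mu a+\frac L2p,\ \mu y-\frac L2q\Big).$$

By Moreau's decomposition, $(a-p,y+q)\in\mathcal C$. Therefore

$$\sqrt\kappa\,|a|\le y+(1+\kappa)q.\tag{6}$$

Summing the $y$-coordinate of the mean update gives

$$\frac1{NJ}\sum_{n<N}\sum_j\mathbb E\Big[\mu y_{n,j}-\frac L2q_{n,j}\Big]=\frac{\bar y_0-\mathbb E\bar y_N}{\gamma N}\longrightarrow0.$$

Since $\operatorname{Av}y\le Y$, we get $\operatorname{Av}q\le2Y/\kappa$. The first claim follows from (6) and $\kappa\ge2$. The second follows from $|h^a|\le\mu|a|+\frac L2\sqrt\kappa\,q$. □

**Theorem 2.5.** *There is an absolute constant $c>0$ such that, for both updates, both data models and all $0<\gamma\le1/(8L(\tau+1))$,*

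$$c\,\Sigma\le\mathcal F\le24\,\Sigma.$$

*Proof.* Fix a strategy on (5). We may assume $Y<\infty$. For an integer $1\le m\le1/(\gamma L)$, let $T$ be one of the following sums over $n-m\le k<n$, set to zero when $n<m$:

- (i) $T=\sum_k\bar\xi_k$;
- (ii) $T=\sum_k\xi_{k,j}$ with $m=\tau$, for the delayed update;
- (iii) $T=\sum_k\xi_{k,j}$ if $n-s(n)\ge m$, and $T=0$ otherwise, for the sparse update.

By (2), whenever the sum is present, $\gamma T$ equals a difference of two $a$-values minus $\gamma$ times the corresponding sum of $h^a$. The three differences are $\bar a_{n-m}-\bar a_n$, $\ \bar a_{n-\tau}-a_{n,j}$ and $a_{n-m,j}-a_{n,j}$. Lemma 2.4 yields

$$\gamma\operatorname{Av}|T|\le\frac{(8+3\gamma Lm)Y}{\sqrt\kappa}\le\frac{11Y}{\sqrt\kappa}.\tag{7}$$

We now bound $|T|$ from below by Lemma 2.1(b), which holds however the indices were selected.

*The term $B$.* Use (i). For private data, choose $m=\min\{\lfloor K/2\rfloor,\lfloor1/(\gamma L)\rfloor\}$. Then

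$$|T|^2\ge\frac{m\sigma^2}{2J}\ge\frac{B\sigma^2}6.$$

For shared data, there is nothing to prove if $r(J)=0$. Otherwise choose $m=\min\{\lfloor K/(2r(J))\rfloor,\lfloor1/(\gamma L)\rfloor\}$. Then $r(mJ)=m\,r(J)$, and

$$|T|^2\ge\frac{m\,r(J)\sigma^2}{2J^2}\ge\frac{B\sigma^2}8.$$

*The other terms.* These vanish if $\tau=0$, so let $\tau\ge1$. Every sum of $m$ vectors $\xi_{k,j}$ from one worker has squared norm at least $m^2\zeta^2+r(m)\sigma^2/2$. In (ii), this gives $|T|^2\ge\tau^2\zeta^2+A\sigma^2/2$.

In (iii), if $m\le d/2$, the sum is present at no fewer than half of the steps in each period. Taking $m=\lfloor d/2\rfloor$ gives $\operatorname{Av}|T|\ge\tau\zeta/4$. Taking $m=\min\{\lfloor d/2\rfloor,\lfloor K/2\rfloor\}\ge A/3$ gives $\operatorname{Av}|T|\ge\frac12\sigma\sqrt{A/6}$.

By (7), $Y^2$ is at least an absolute constant times each term of $\Sigma$. The upper bound is Theorem 2.3. □

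**Corollary 2.5.1.** *In Theorem 2.5, let $\sigma>0$ and $\tau\ge1$. Then $\mathcal F=0$ if and only if the update is delayed, the data are shared, and $K\mid\gcd(\tau,J)$. In that case, every strategy with zero floor on (5) satisfies*

$$\operatorname{Av}\mathbf 1\{i(n,j)\ne i(n-\tau,j)\}=0.$$

*Proof.* The first claim is the condition $\Sigma=0$. For the second, (7) gives $\operatorname{Av}|T|=0$ in case (ii). Since $K\mid\tau$, the vector $T/\sigma$ has integer entries, so $\operatorname{Av}\mathbf 1\{T\ne0\}=0$. When two consecutive windows both sum to zero, the entering and leaving indices agree. □

The same-sample structure of SVRG is therefore necessary for (1) to remove the floor.

### 2.3 PROOF OF THE NON-CONVEX RATE

From now on we consider the delayed update with shared data, with $K\mid J$ and with $\tau$ a positive multiple of $K$. The permutation $\pi$ is arbitrary and fixed. The cyclic order then has the following property:

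> **(Balance)** Every step uses all components equally often across the workers. Every worker uses all components equally often in any $\tau$ consecutive steps.

**Theorem 2.6.** *Replace Assumptions 1 and 2 by the following: each $\phi_i$ is $L$-smooth, $f\ge f^*$, and $|g_{n,j}|\le G$ for $n<\tau$. If $\gamma\le1/(2L\tau)$, the cyclic order gives*

$$\frac1N\sum_{n<N}|\nabla f(\bar w_n)|^2\le\frac{2(f(w_0)-f^*)}{\gamma N}+\frac{\tau G^2}{9N}.$$

*Proof.* For $n\ge\tau$, balance gives $\sum_{k=n-\tau}^{n-1}\nabla\phi_{i(k,j)}(\bar w_n)=\tau\nabla f(\bar w_n)$ for every $j$. This tuple is annihilated by $Q$, so it can be subtracted from the sum in (2). Smoothness then yields

$$\|Qw_n\|^2\le\gamma^2L^2\tau\sum_{k=n-\tau}^{n-1}\big(\|Qw_k\|^2+|\bar w_k-\bar w_n|^2\big).$$

Here $|\bar w_k-\bar w_n|^2\le\gamma^2\tau\sum_{l=n-\tau}^{n-1}|\bar g_l|^2$. For $n<\tau$ we have $\|Qw_n\|\le\gamma nG$. Thus $S=L^2\sum_{n<N}\|Qw_n\|^2$ satisfies

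$$S\le\frac{\tau G^2}{12}+\frac S4+\frac1{16}\sum_{n<N}|\bar g_n|^2,\qquad\text{so}\qquad S\le\frac{\tau G^2}9+\frac1{12}\sum_{n<N}|\bar g_n|^2 .$$

Balance across workers gives $|\bar g_n-\nabla f(\bar w_n)|\le L\|Qw_n\|$. The descent inequality, used as in [S] and Yu et al. (2019), becomes

$$|\nabla f(\bar w_n)|^2\le\frac2\gamma\big(f(\bar w_n)-f(\bar w_{n+1})\big)-(1-\gamma L)|\bar g_n|^2+L^2\|Qw_n\|^2.$$

Sum over $n<N$ and use $1-\gamma L\ge1/2$. □

Both terms of Theorem 2.2 in [S] that persist as $N\to\infty$ have disappeared.

### 2.4 PROOF OF CONVERGENCE AT LONG DELAYS

We return to Assumption 1 and allow $\gamma L\tau$ to be large. In the proofs we rescale to $L=1$. Under (Balance), the vectors $\xi$ cancel from (2), and for $n\ge\tau$,

$$x_{n+1}=x_n-\gamma(h_n-Qh_{n-\tau}),\qquad Qx_n=-\gamma\sum_{k=n-\tau}^{n-1}Qh_k.\tag{8}$$

The *state* at time $n$ is $(\bar x_n,h_{n-1},\dots,h_{n-\tau})$. Let $\mathcal S_n$ be its squared norm. The next proof combines a descent inequality with a frequency bound, in the manner of Popov's criterion in control theory.

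**Theorem 2.7.** *With the cyclic order and $\gamma\le1/(8L\sqrt{K\tau})$, every worker converges geometrically to $w^*$.*

*Proof.* Relabel any time $n_0\ge\tau$ as time $0$. Put $M=\tau/K$ and $\eta=\gamma K$, so that $\eta\le1/8$ and $\eta^2M\le1/64$. For the epoch $mK\le n<(m+1)K$, where $m\ge-M$, define

$$\Gamma_m=\frac1K\sum_nh_n,\qquad H_m^2=\frac1K\sum_n\|h_n\|^2,\qquad q_m=Q\Gamma_m.$$

Unmarked sums below run over $0\le m<T$. Set $\mathcal H=\sum H_m^2$. The constants in $O(\mathcal S_0)$ may depend on the parameters, but not on $T$ or $n_0$.

By (8), in an epoch $m\ge0$ the iterates stay within $\epsilon_m=\eta(H_m+H_{m-M})$ of $x_{mK}$. We have

$$\sum\epsilon_m^2\le4\eta^2\mathcal H+O(\mathcal S_0),\qquad \sum H_m\epsilon_m\le2\eta\mathcal H+O(\mathcal S_0).$$

Also $x_{(m+1)K}=x_{mK}-\eta\Delta_m$, where $\Delta_m=\bar\Gamma_m+q_m-q_{m-M}$.

*Descent.* The function $\Phi(x)=\frac1J\sum_j\big(f(w^*+x_j)-f(w^*)\big)$ is nonnegative and $1$-smooth. Each epoch is a full pass, so $\|\Gamma_m-\nabla\Phi(x_{mK})\|\le\epsilon_m$. Consequently,

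$$\frac{\Phi(x_{(m+1)K})-\Phi(x_{mK})}\eta\le-\langle\Gamma_m,\Delta_m\rangle+\frac14\|\Delta_m\|^2+2\epsilon_m^2 .$$

Sum this inequality, using

$$2\langle q_m,q_m-q_{m-M}\rangle=\|q_m-q_{m-M}\|^2+\|q_m\|^2-\|q_{m-M}\|^2 .$$

The result is

$$\mathcal D:=\sum\|q_m-q_{m-M}\|^2+\sum_{l=1}^M\|q_{T-l}\|^2\le32\eta^2\mathcal H+O(\mathcal S_0).\tag{9}$$

*Frequency bound.* For $|\theta|\le\pi$,

$$-\eta\sum_{l=1}^M\cos l\theta\le\eta M|1-e^{\mathrm iM\theta}|\le\frac14+\eta^2M^2|1-e^{\mathrm iM\theta}|^2.$$

Indeed, for $|\theta|\le\pi/(2M)$ the left side is nonpositive. Elsewhere, sum the geometric series and use $|1-e^{\mathrm i\theta}|\ge1/M$.

Now $Qx_{mK}=-\eta\sum_{l=1}^Mq_{m-l}$. Parseval's identity for $(q_m)_{-M\le m<T}$, extended by zero, gives

$$\sum\langle q_m,Qx_{mK}\rangle\le\frac14\mathcal H+\eta^2M^2\mathcal D+O(\mathcal S_0).\tag{10}$$

*Conclusion.* Telescoping $|\bar x_{mK}|^2$ gives $\sum\langle\bar\Gamma_m,\bar x_{mK}\rangle\le\frac\eta2\mathcal H+O(\mathcal S_0)$. By (3), $H_m^2\le\langle\Gamma_m,x_{mK}\rangle+H_m\epsilon_m$. Combining these with (9) and (10),

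$$\mathcal H\le\Big(\frac14+\frac{5\eta}2+32\eta^4M^2\Big)\mathcal H+O(\mathcal S_0)\le\frac34\mathcal H+O(\mathcal S_0).$$

Let $T\to\infty$ and use $|\bar x_n|\le\|h_n\|/\mu$. In the original time labels, we obtain $\sum_{n\ge n_0}\mathcal S_n\le C\mathcal S_{n_0}$ for every $n_0\ge\tau$, with one constant $C$. These tail sums therefore contract by the factor $1-1/C$ at each step. By (8), $x_n$ decays geometrically as well. □

The order of this stepsize is optimal.

**Theorem 2.8.** *There is an absolute constant $C$ with the following property. Let $K\ge3$ and $C/(L\sqrt{K\tau})\le\gamma\le1/(LK)$. For every $\pi$, there are quadratics on $\mathbb R^2$ satisfying Assumption 1, and a starting point, for which the cyclic order makes $\bar w_n$ unbounded.*

*Proof.* Relabel the components so that $\pi$ is the identity. Identify $\mathbb R^2$ with $\mathbb C$, write $\dagger$ for conjugation, and put $\omega=e^{2\pi\mathrm i/K}$. Take

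$$\nabla\phi_i(w)=\tfrac34w+\tfrac14\omega^iw^\dagger,\qquad w_0=1.$$

These real-linear maps are symmetric, with eigenvalues $1$ and $1/2$.

The numbers $\omega^{n+o_j}$ average to zero over $j$, and $\omega^\tau=1$. Substitution in (1) shows that $w_{n,j}=U_n+V_n^\dagger\omega^{n+o_j}$, where $U_0=1$, $V_0=0$ and

$$U_{n+1}=(1-\alpha)U_n-\beta V_n,$$

$$\omega^{-1}V_{n+1}=V_n-\alpha(V_n-V_{n-\tau})-\beta(U_n-U_{n-\tau}).$$

Here $\alpha=3\gamma/4$, $\beta=\gamma/4$, and terms with negative index vanish.

Suppose that $U_n=\bar w_n$ is bounded. Then so is $V_n$, and the series $\hat U=\sum U_nz^{-n}$ and $\hat V=\sum V_nz^{-n}$ converge for $|z|>1$. Put $\lambda=1-z^{-\tau}$ and $c(z)=\alpha-\beta^2/(z-1+\alpha)$. Eliminating $\hat U$ gives

$$\big(z/\omega-1+\lambda c(z)\big)\hat V=-\frac{\lambda\beta z}{z-1+\alpha}\ne0.$$

For a contradiction, it suffices to find $|z|>1$ with

$$z^{-\tau}=\Psi(z):=1+\frac{z/\omega-1}{c(z)}.$$

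Write $z=\omega\exp((\vartheta-2\pi\mathrm i)/\tau)$ with $|\vartheta|\le1$, so that $z^{-\tau}=e^{-\vartheta}$ and $|z-\omega|=O(1/\tau)$. The hypotheses imply $\gamma\tau\ge C^2$ and $\tau/K\ge C^2$. For large $C$, both $\operatorname{Im}z$ and $|z-1+\alpha|$ have order $1/K$, and $|z-1+\alpha|\ge\alpha/2$. Hence, with absolute implied constants,

$$|c(z)|\asymp\gamma,\qquad \operatorname{Im}c(z)\asymp\gamma^2K,\qquad \Psi(z)-1=O\big(1/(\gamma\tau)\big).$$

By Brouwer's theorem, $\vartheta=-\log\Psi(z)$ has a solution in the unit disc, and this solution is $O(1/(\gamma\tau))$. Thus $z/\omega-1=-2\pi\mathrm i/\tau+O(1/(\gamma\tau^2))$, and

$$\operatorname{Re}\vartheta=\frac{2\pi}\tau\,\frac{\operatorname{Im}c(z)}{|c(z)|^2}+O\Big(\frac1{\gamma^2\tau^2}\Big).$$

The first term is positive and of order $K/\tau$. It dominates because $\gamma^2K\tau\ge C^2$. Therefore $|z|>1$. □

This instability depends on the direction of the passes. Define the **back-and-forth order** by $i(n,j)=\pi(\ell(n)+o_j)$, where $\ell$ repeats the sequence $0,1,\dots,K-1,K-1,\dots,1,0$. It satisfies (Balance) when $2K\mid\tau$.

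**Theorem 2.9.** *Let the $\phi_i$ be quadratics satisfying Assumption 1, and let $\gamma<1/(8LK)$. With the back-and-forth order, every worker converges geometrically to $w^*$ at every positive delay divisible by $2K$.*

*Proof.* Put $p=2K$. We have $h_n=H_nx_n$, where $H_n$ is self-adjoint, $0\prec H_n\preceq I$, and $H_n=H_{n+p}=H_{p-1-n}$. Over one period, (8) applies a fixed linear map to the state. We show that its spectral radius is below one.

Suppose it has an eigenvalue $z$ with $|z|\ge1$. Start a complex solution of (8) from an eigenvector at time $0$, using Hermitian inner products linear in the first argument. Then $h_{n-\tau}=z^{-\tau/p}h_n$, so

$$x_{n+1}=x_n-\gamma Dh_n,\qquad D=P+\lambda Q,\qquad \lambda=1-z^{-\tau/p}.$$

Note that $|\lambda|^2\le2\operatorname{Re}\lambda$ and $\|D\|\le2$. With all indices in $\{0,\dots,p-1\}$, set

$$\Gamma=\gamma\sum_nh_n,\qquad E=\gamma^2p\sum_n\|h_n\|^2,\qquad b=\langle x_0,\Gamma\rangle.$$

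The solution is nonzero, so $E>0$. Cauchy–Schwarz gives $(\gamma\sum_n\|h_n\|)^2\le E$.

First,

$$\frac E{\gamma p}\le\gamma\sum_n\langle x_n,h_n\rangle=b-\gamma^2\sum_{k<n}\langle Dh_k,h_n\rangle .$$

The last term has modulus at most $E$, and $\gamma p<1/4$. Hence $\operatorname{Re}b>3E$.

Second, the symmetry $H_n=H_{p-1-n}$ makes the following quantity real:

$$\gamma\sum_n\langle x_{p-1-n},h_n\rangle=b-\gamma^2\sum_{k+n<p-1}\langle Ph_k,Ph_n\rangle-\lambda\gamma^2\sum_{k+n<p-1}\langle Qh_k,Qh_n\rangle.$$

Both double sums are real, since their index set is symmetric. Hence $|\operatorname{Im}b|\le|\lambda|E$.

Finally, $x_p=zx_0$ gives $(1-z)x_0=D\Gamma$. Therefore

$$(1-z)b=a:=\|P\Gamma\|^2+\lambda\|Q\Gamma\|^2 .$$

From $\|P\Gamma\|^2+|\lambda|^2\|Q\Gamma\|^2\le2\operatorname{Re}a$ and $\|\Gamma\|^2\le E$, we obtain

$$|a|^2\le2E\operatorname{Re}a,\qquad |\operatorname{Im}a\,\operatorname{Im}b|\le2E\operatorname{Re}a.$$

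It follows that

$$0\le(|z|^2-1)|b|^2=|b-a|^2-|b|^2\le-2\operatorname{Re}a\,(\operatorname{Re}b-3E).$$

As $\operatorname{Re}a\ge0$, this forces $\operatorname{Re}a=0$. Thus $a=0$, $z=1$ and $P\Gamma=0$. The second identity in (8) now gives $Qx_0=-(\tau/p)\Gamma$. Then $b=-(\tau/p)\|\Gamma\|^2\le0$, contradicting $\operatorname{Re}b>3E$. □

We leave open whether Theorem 2.9 extends to non-quadratic components.

## REFERENCES

[S] Source note on the Delayed Update and Temporally Sparse Update algorithms (sections "Intuitions" and "Theoretical Justification").

Jaeyoung Cha, Jaewook Lee, and Chulhee Yun. Tighter lower bounds for shuffling SGD: Random permutations and beyond. In *ICML*, 2023.

Aaron Defazio, Francis Bach, and Simon Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. In *NeurIPS*, 2014.

Margalit Glasgow, Honglin Yuan, and Tengyu Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. In *AISTATS*, 2022.

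Rie Johnson and Tong Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

Yassine Maziane, Ammar Mahran, Artavazd Maranjyan, and Peter Richtárik. LOSCAR-SGD: Local SGD with communication-computation overlap and delay-corrected sparse model averaging. *arXiv:2605.20866*, 2026.

Konstantin Mishchenko, Ahmed Khaled, and Peter Richtárik. Random reshuffling: Simple analysis with vast improvements. In *NeurIPS*, 2020.

Shashank Rajput, Kangwook Lee, and Dimitris Papailiopoulos. Permutation-based SGD: Is random optimal? In *ICLR*, 2022.

Hao Yu, Sen Yang, and Shenghuo Zhu. Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning. In *AAAI*, 2019.

Chulhee Yun, Shashank Rajput, and Suvrit Sra. Minibatch vs local SGD with shuffling: Tight convergence bounds and beyond. In *ICLR*, 2022.

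Yijie Zhou and Shi Pu. Accelerating decentralized optimization via overlapping local steps. *arXiv:2601.01493*, 2026.

Ligeng Zhu, Hongzhou Lin, Yao Lu, Yujun Lin, and Song Han. Delayed gradient averaging: Tolerate the communication latency in federated learning. In *NeurIPS*, 2021.
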